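# Recovering Sparse Neural Networks from a Nearly Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many Gaussian examples are needed to recover a sparse two-layer ReLU network, and we attain this number with a hard thresholding algorithm. Suppose that the network has $s$ nonzero hidden weights in dimension $d$, and that its neurons are separated by an angle $\gamma$. Then $(s/\gamma)\log d\cdot\mathrm{polylog}(s/\gamma)$ examples suffice, simultaneously for all such networks, while order $s/(\gamma\sqrt{\log s})$ examples are necessary. The guarantee of Fridovich-Keil and Pilanci requires more than $(s/\gamma)^4$. Our weights are arbitrary real numbers, with any signs and any overlap between supports. The algorithm starts from zero, halves its error in each iteration, and tolerates adversarial label noise. Its memory is nearly linear in $s$, and its running time is polynomial when each neuron has boundedly many inputs.

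## 1 Introduction

Suppose that a multilayer perceptron (MLP) with $s$ nonzero hidden weights is evaluated at $n$ Gaussian points. If the model were linear, about $s\log d$ evaluations would determine it, and iterative hard thresholding (IHT) would find it in memory proportional to $s$. Does a hidden layer raise this sample size, and by how much? We show that it costs one factor of the inverse angle between neurons, up to logarithms.

Our starting point is the main theorem of Fridovich-Keil and Pilanci (2026). They express the network in a dictionary of activation patterns, any two of which differ on a $\gamma$ fraction of the data. They then analyze IHT through restricted strong convexity and smoothness constants $\alpha$ and $\beta$. Their lower bound on $\alpha$ is less than $1-\sqrt{1-\gamma}-s/n^{1/4}$, so it is positive only if $n>(s/\gamma)^4$. Their upper bound on $\beta$ grows linearly with the sparsity level.

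Poor conditioning is intrinsic to this model. Neurons can be strongly correlated, and three unit neurons at spacing $\gamma$ can cancel down to a function of norm about $\gamma^{3/2}$. We therefore threshold in different coordinates, which describe differences between nearby neurons at every angular scale. Our contributions are the following.

- We prove that a multiscale form of IHT recovers every separated sparse network from $\tilde O((s/\gamma)\log d)$ examples (Theorem 1). Here $\tilde O$ hides powers of $\log(s/\gamma)$. The theorem also covers noisy labels, and it bounds the prediction error when there is no separation.
- We prove that the product $s/\gamma$ cannot be improved by any method, apart from logarithms (Theorem 2).

| | Fridovich-Keil and Pilanci (2026) | Theorem 1 |
|---|---|---|
| Examples | more than $(s/\gamma)^4$ | $\tilde O((s/\gamma)\log d)$ |
| Separation required of | the whole dictionary | the planted neurons |
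| Nonzeros in an iterate | at least $32(\beta/\alpha)^2s$ | $\tilde O(s)$ |
| Hidden weights in the output | as many as in an iterate | at most $s$ |
| Label noise | none | arbitrary |

Both algorithms scan a dictionary whose size is exponential in the number of inputs per neuron.

## 2 Related work

### 2.1 Sparse Neural Networks

Oymak (2018) proves that projected gradient descent learns sparse networks with smooth activations at near-optimal sample size, when initialized close to the truth. Li, Wang and Ding (2023) obtain identifiability with logarithmic dependence on $d$ for a LASSO estimator, which is defined by a nonconvex program. Chen and Maleki (2026) give uniform, instance-optimal guarantees for IHT with a single ReLU or absolute-value neuron. Our algorithm needs no warm start, and the number of neurons is arbitrary.

For dense networks, Zhong et al. (2017) and Bakshi, Jayaram and Woodruff (2019) recover linearly independent neurons. Without that condition, width $m$ can be learned to prediction error $\epsilon$ in time $(dm/\epsilon)^{O(m)}$ (Diakonikolas and Kane, 2024). Polynomial time is known for positive output weights (Zheng, 2026; Diakonikolas et al., 2026) and for a fixed number of negative ones (Liu and Yan, 2026). These results do not give a sample size nearly linear in the number of nonzero weights.

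### 2.2 Convex Neural Networks

Fixing the activation patterns makes training convex (Pilanci and Ergen, 2020) and leads to gated neurons (Mishkin, Sahiner and Pilanci, 2022). Wang et al. (2022) give isometry conditions under which the convex program recovers planted neurons. We use gated neurons too, but we add their normalized differences to the dictionary. Enlarging a dictionary to overcome ill conditioning is the idea of feature adaptation (Kelner et al., 2023).

### 2.3 Iterative Hard Thresholding (IHT)

The usual analyses of IHT depend on a restricted condition number (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014). We alternate between fitting and pruning, as in CoSaMP (Needell and Tropp, 2009), with a structured projection, as in Baraniuk et al. (2010).

Several other ingredients are borrowed. Indyk and Price (2011) use multiscale partitions for sparse recovery of point masses. Our cells are smoothed versions of the hash cells of Datar et al. (2004). The fitting step is a block Frank–Wolfe method (Lacoste-Julien et al., 2013), and the selection among repeated trials is due to Nemirovski and Yudin (1983). Lemma 1 uses Maurey's sampling argument in the manner of Schapire et al. (1998) and Haviv and Regev (2016). The main new step is Lemma 2, which bounds the error of pruning with no dependence on $d$ and only logarithmic dependence on $\gamma$.

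## 3 Preliminaries

The data matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries. Let $P$ be the standard Gaussian measure and $P_n$ the empirical measure of the rows. Their $L^2$ norms are $\|\cdot\|_{L^2}$ and $\|\cdot\|_n$, and we regard vectors in $\mathbb R^n$ as functions on the rows. The Euclidean norm is $\|\cdot\|$, and $H_k$ keeps the $k$ entries of largest magnitude.

Fix integers $k\le s$ and $\gamma\in(0,1]$, and set
$$\ell=\lceil\log(C_0s/\gamma)\rceil,\qquad \mu=(s\ell^{12})^{-1/2},\qquad T=7s\ell^{17}.$$
The letter $C$ denotes absolute constants that do not depend on $C_0$. The absolute constant $C_0$ is chosen last, so we may assume that $\ell$ is large. Costs are counted in real arithmetic, with elementary functions and random draws.

### 3.1 What can be recovered

Use $t_+=(t+|t|)/2$ and merge collinear neurons. Every two-layer network $\sum_iv_i(u_i^Tx)_+$ then takes the form
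$$f^\star(x)=b^{\star T}x+\sum_{i=1}^m a_i|u_i^Tx|,\qquad \|u_i\|=1,\quad a_i\ne0,\quad u_i\neq\pm u_j\ \ (i\ne j). \tag{1}$$
The function determines $b^\star$ through its odd part, and the pairs $(a_i,\pm u_i)$ through its kinks. In general it determines no more. For example, if $u_1+u_2+u_3=0$, then $\sum_i(u_i^Tx)_+=\sum_i(-u_i^Tx)_+$. Recovering the weights therefore means recovering (1).

Write $S_h(x)=\operatorname{sign}(h^Tx)$, with $\operatorname{sign}0=0$. A *gated network* is a list $(b;(h_i,w_i)_i)$, whose *gates* $h_i$ are $2k$-sparse unit vectors. It computes
$$G(x)=b^Tx+\sum_iS_{h_i}(x)\,w_i^Tx.$$
Its *size* is the number of nonzero entries in the list. The network (1) corresponds to $h_i=u_i$ and $w_i=a_iu_i$.

### 3.2 Fitting with differences of gates

Let $\mathcal Q$ consist of $2k$ and the powers of two below it. For $q\in\mathcal Q$, the set of *atoms* $\mathcal A_q$ consists of the functions
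$$w^Tx\qquad\text{and}\qquad \theta^{-1/2}(S_h-S_{h'})(x)\,(w+\lambda h/\theta)^Tx,\quad\theta=\max\{\gamma,\|h-h'\|\}.$$
Here $h,h',w$ are $q$-sparse, $\|h\|=\|h'\|=1$, $\|w\|\le1$ and $|\lambda|\le1$. The *atomic norm* $\|r\|_{\mathcal A}$ is the infimum of the numbers $N\ge0$ such that, pointwise, $r=N\,\mathbb E[\psi/\sqrt q]$ for some random pair $(q,\psi)$ with $\psi\in\mathcal A_q$.

Restrict $h,h',w,\lambda$ to $e^{-4\ell}$-nets of their ranges, built from a cubic grid on each support. This gives a finite set $\mathcal A_q^0$, which we take to contain $0$, with $\log|\mathcal A_q^0|\le Cq(\ell+\log 2d)$.

Given $\bar y\in\mathbb R^n$ and a radius $N$, start from $g_q=0$ for $q\in\mathcal Q$, and write $g=\sum_qg_q$. Repeatedly choose $q\in\mathcal Q$ and $\psi\in\mathcal A_q^0$ to maximize $\langle\bar y-g,\,N\psi/\sqrt q-g_q\rangle_n$, and update
$$g_q\leftarrow g_q+\eta q\,(N\psi/\sqrt q-g_q),\qquad\eta=\mu^2/\ell^2.$$
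Stop when the chosen values of $q$ sum to at least $s\ell^{17}$. Do this for $N=0$ and for $N=2^i\|\bar y\|_n$ with integers $|i|\le2\ell$. We define $\operatorname{Fit}(\bar y)$ to be the result that minimizes $\|\bar y-g\|_n+\ell\mu N$.

### 3.3 Multiscale hard thresholding

Let $\theta_j=2^{1-j}$, and let $J$ be the first index with $\theta_J\le\gamma/10$. Then $\theta_J>\gamma/20$ and $J\le2\ell$. Put $L=5\ell$ and $p=1/(JL)$. Let $\varphi$ be the convolution of the indicator of $[0,1]$ with the symmetric triangular density on $[0,p]$. This function is $C^1$, it is positive exactly on $(0,1+p)$, and its integer translates sum to one.

Draw $\tau$ uniformly from $[1,2]$. Then draw independent $\xi_{il}\sim\mathcal N(0,\tau I_d)$ and uniform offsets $o_{il}\in[0,1]$, for $i\le J$ and $l\le L$. A *node* of level $j\in\{1,\dots,J\}$ is an array $c\in\mathbb Z^{j\times L}$, with window
$$\phi_c(u)=\prod_{i\le j}\prod_{l\le L}\varphi\big(10\,\xi_{il}^Tu/\theta_i+o_{il}-c_{il}\big).$$
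The parent $c^-$ is obtained by deleting the last row, and the nodes of level $J$ are *leaves*. The nodes of level one have a common parent, the root, with window $1$. Each parent's window is the sum of its children's windows. We say that $u$ *lies in* $c$ if $\phi_c(u)>0$. Otherwise both $\phi_c$ and its gradient vanish at $u$.

A gated network acts on $C^1$ functions by
$$\Lambda_G(F)=\frac12\sum_i\sum_\pm\Big[(w_i^Th_i)F(\pm h_i)\pm\big(w_i-(w_i^Th_i)h_i\big)^T\nabla F(\pm h_i)\Big].$$
This depends only on the restriction of $F$ to the unit sphere, and it vanishes for odd $F$. We compute the thresholded network $\mathcal H(G)$ in four steps.

1. **Assign gates.** Find the nodes in which some $\pm h_i$ lies. Charge each such incidence $\|h_i\|_0+\|w_i\|_0$, and abort with output $0$ if the total exceeds $200JT$. For each node $c$ found, of level $j$, take the first $\pm h_i$ lying in it. Let $h_c$ be a sparsest unit vector within $\theta_j/2$ of that point, obtained by hard thresholding and normalizing. The root has gate $e_1$.

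2. **Compute coefficients.** Set $\alpha_c=\Lambda_G(\phi_c)$ and $\beta_c=\Lambda_G(\phi_c(u)(u-h_c))$. Form the array $z=(b,(z_c)_c)$, where $z_c=(\theta_j^{3/2}\alpha_c,\ \theta_j^{1/2}\beta_c)$.

3. **Threshold.** Put $q_c=\max\{\|h_c\|_0,\|h_{c^-}\|_0\}$. The *cost* of an array is $\|b\|_0+\sum_{c:z_c\ne0}(q_c+\|\beta_c\|_0)$. Let $\hat z$ be a nearest array to $z$, in Euclidean norm, of cost at most $M=400sJ$. Denote its coefficients by $\hat b,\hat\alpha_c,\hat\beta_c$.

4. **Rebuild.** Put $\hat w_c=\hat\alpha_ch_c+\hat\beta_c$. At a leaf, let $\hat v_c=H_k(\hat w_c/\hat\alpha_c)$ if this is defined and within $2\theta_J$ of $h_c$. Otherwise let $\hat v_c=h_c$. With $W_h(v)=(S_v-S_h)\,v^Tx$, return
$$\mathcal H(G)=\hat b^Tx+\sum_c(S_{h_c}-S_{h_{c^-}})\,\hat w_c^Tx+\sum_{\text{leaves}}\hat\alpha_cW_{h_c}(\hat v_c). \tag{2}$$

The last sum moves each leaf gate to the direction of its estimated weight vector. This is what allows convergence to weights that lie on no grid.

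## 4 Theoretical results

We observe $y=f^\star(X)+\nu$, where $\nu\in\mathbb R^n$ is arbitrary. Starting from $G^0=0$, *multiscale IHT* forms $R$ independent candidates
$$G'=\bar G+\operatorname{Fit}\big(y-\bar G(X)\big),\qquad \bar G=\mathcal H(G^t), \tag{3}$$
and takes $G^{t+1}$ to be their median in $L^2$. By the *median* we mean the candidate that is the center of the smallest ball containing more than half of the candidates. Every iteration uses the same data.

**Assumption 1 (Sparsity).** *The network (1) satisfies $\|u_i\|_0\le k$, $\sum_i\|u_i\|_0\le s$ and $\|b^\star\|_0\le s$.*

This holds for every ReLU network with at most $s$ nonzero hidden weights and at most $k$ per neuron. Call neuron $i$ *crowded* if $\min_\pm\|u_i\pm u_j\|<\gamma$ for some $j\ne i$. Let $\Xi$ be the sum of $|a_i|$ over the crowded neurons.

**Assumption 2 (Separation).** *No neuron is crowded, that is, $\Xi=0$.*

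The first lemma says that the data control every function of moderate atomic norm.

**Lemma 1 (Restricted lower isometry).** *Suppose that*
$$n\ge \frac s\gamma\,\ell^{19}\log(2d). \tag{4}$$
*With probability at least $1-7\exp(-\gamma n/(s\ell^{17}))$, both of the following hold.*

*(a) Every $\psi\in\mathcal A_q$ has $\|\psi\|_n\le C\sqrt\ell$, and some $\psi_0\in\mathcal A_q^0$ has $\|\psi-\psi_0\|_n\le C\mu\sqrt q$.*

*(b) Every $r$ of finite atomic norm satisfies $\|r\|_{L^2}\le C\|r\|_n+C\mu\|r\|_{\mathcal A}$.*

For vectors, thresholding converts an $\ell_2$ error into an $\ell_1$ error at a cost of order $\sqrt s$. The second lemma is the corresponding statement for networks.

**Lemma 2 (Thresholding).** *Let $f^\star$ satisfy Assumption 1, and let $G$ be a gated network of size at most $T$. With probability at least $4/5$ over the random tree,*
$$\|\mathcal H(G)-f^\star\|_{\mathcal A}\le C\sqrt{s\ell^9}\,\|G-f^\star\|_{L^2}+C\sqrt k\,\gamma^{3/2}\,\Xi .$$

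**Theorem 1 (Multiscale IHT recovers sparse MLPs).** *Suppose that (4) holds. With probability at least $1-7\exp(-\gamma n/(s\ell^{17}))$ over $X$, the following is true simultaneously for all $f^\star$ satisfying Assumption 1 and all $\nu$. Let $K\ge1$ and $\delta\in(0,1)$, and run $K$ iterations with $R=\lceil6\log(2K/\delta)\rceil$. With probability at least $1-\delta$ over the algorithm's own randomness:*

*(i) The last iterate satisfies*
$$\|G^K-f^\star\|_{L^2}\le2^{-K}\|f^\star\|_{L^2}+C\|\nu\|_n+\gamma^{3/2}\sqrt{k/s}\;\Xi .$$

*(ii) Suppose also that Assumption 2 holds, that $0<\epsilon\le\min_i|a_i|$, and that*
$$C\sqrt{s\ell^9}\,\gamma^{-3/2}\big(2^{-K}\|f^\star\|_{L^2}+\|\nu\|_n\big)\le\epsilon .$$
*Then a final grouping step with tolerance $\epsilon$ returns a network $\tilde b^Tx+\sum_i\sigma_i|\tilde w_i^Tx|$ with exactly $m$ neurons and $\sum_i\|\tilde w_i\|_0\le s$. After relabeling, $\sigma_i=\operatorname{sign}a_i$ and*
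$$\|\tilde b-b^\star\|^2+\sum_i\min_\pm\|\tilde w_i\pm a_iu_i\|^2\le\epsilon^2 .$$

*The algorithm stores $Rs\ell^{O(1)}$ numbers besides the read-only data. Each iteration takes $R^2n(2ds/\gamma)^{O(k)}$ operations.*

With exact labels and separated neurons, $O(\log(s\|f^\star\|_{L^2}/(\gamma\epsilon)+2))$ iterations therefore give weight error $\epsilon$. The sample size depends neither on $\epsilon$ nor on the magnitudes of the weights. Taking $\delta<1/2$ and $K\to\infty$ in (i) also shows that no two distinct networks (1) satisfying Assumptions 1 and 2 agree on $X$.

**Theorem 2 (The sample size is nearly optimal).** *There is an absolute constant $c_1>0$ with the following property. Let $k\ge2$, $3k\le s\le d$, $\gamma\le1/2$ and $n\le c_1s/(\gamma\sqrt{\log s})$. Some fixed ReLU network satisfying Assumptions 1 and 2 agrees on $X$, with probability at least $0.9$, with infinitely many other functions computed by such networks.*

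**Remark 1 (Comparison of assumptions).** Both cases of Assumption 1 of Fridovich-Keil and Pilanci (2026) imply our Assumption 1. Their ternary case also implies our Assumption 2 with $\gamma=k^{-1/2}$, so $\tilde O(s\sqrt k\log d)$ examples suffice there. Their enumerated dictionary is closed under $h\mapsto-h$. By (6) below, Hamming separation $2\gamma$ of the patterns of the $\pm u_i$ implies our Assumption 2.

We do not rely on their Lemma 1, whose lower bound fails once the dictionary contains two complementary pairs of patterns. Indeed, with $D_h=\operatorname{diag}(\mathbb I\{Xh\ge0\})$, the identity $(D_h+D_{-h})Xe_1=(D_{h'}+D_{-h'})Xe_1$ exhibits four dependent columns.

**Remark 2 (No separation).** In part (i), $\gamma$ is a free parameter. Taking it as small as (4) allows gives noiseless prediction error $(s\log(2d)/n)^{3/2}\sqrt{k/s}\,\sum_i|a_i|$, up to powers of $\log n$, for every sparse network.

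All proofs are in the appendices.

## 5 Discussion

Up to logarithms, the sample complexity of recovering a separated sparse two-layer network from Gaussian data is $s/\gamma$. Restricting the algorithm to nearly linear memory does not change this. For bounded fan-in $k$, neither does restricting it to polynomial time.

**Limitations and future work.** The guarantee concerns the iteration (3), and we make no claim about plain IHT. We have not optimized the logarithmic factors, so the improvement is asymptotic, and we report no experiments. Our dictionary contains pairs of gates and is scanned $\tilde O(s)$ times for each candidate. Reducing the resulting cost $d^{O(k)}$ is a natural next step, as are biases, deeper networks and other input distributions.

# Appendices

## A Proof of Lemma 1

Set $\rho^2=\gamma/(s\ell^{17})$, $\kappa=n\rho^2\ge\ell^2\log2d$ and $B=2\sqrt\ell$. Since $\ell$ is large, for all $q\in\mathcal Q$ we have
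$$\rho,\gamma\ge e^{-\ell},\qquad 8q\rho^2\le\gamma,\qquad|\mathcal Q|\le2\ell,\qquad|\mathcal A_q^0|\le e^{q\kappa}.$$

### A.1 Two uniform estimates

We claim that for all $q\in\mathcal Q$, all $4q$-sparse $w$ with $\|w\|\le1$, and all $q$-sparse unit vectors $h,h'$,
$$\|(|w^Tx|-B)_+\|_n\le4\rho\sqrt q, \tag{5}$$
$$P_n(S_h\ne S_{h'})\le\|h-h'\|+8q\rho^2. \tag{6}$$
Both statements hold with $P$ in place of $P_n$. Indeed, $\mathbb E(|Z|-B)_+^2\le e^{-B^2/2}\le\rho^2$ for a standard normal $Z$, and $P(S_h\ne S_{h'})=\angle(h,h')/\pi\le\|h-h'\|/2$.

For fixed $w$, the left side of (5) is an $n^{-1/2}$-Lipschitz function of $X$ with mean at most $\rho$. By Gaussian concentration it exceeds $3\rho\sqrt q$ with probability at most $e^{-2q\kappa}$. Take a union bound over $e^{-4\ell}$-nets of the unit balls on all supports, which have at most $e^{q\kappa}$ points in total. Then $A=\sup_w\|w^Tx\|_n$ satisfies $A\le B+3\rho\sqrt q+e^{-4\ell}A$, so $A\le2B$. Passing from the net to a general $w$ costs at most $e^{-4\ell}A\le\rho$. Hence (5) fails for a given $q$ with probability at most $e^{-q\kappa}$.

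For (6) we use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with growth function $\mathbb S$, it gives $P_n-P\le t\sqrt{P_n}$ on the whole class, except with probability $4\mathbb S(2n)e^{-nt^2/4}$. This inequality implies $P_n\le2P+t^2$. Our sets are a fixed Boolean combination of four $q$-sparse halfspaces, so $\log\mathbb S(2n)\le Cq\log(2dn)\le q\kappa$. The last step uses $\log n\le\log\kappa+2\ell$. With $t^2=8q\rho^2$, we get (6) except with probability $4e^{-q\kappa}$.

Summing over $q$, the total failure probability is at most $6e^{-\kappa}$.

### A.2 Rounding and clipping atoms

In this subsection $\|\cdot\|_*$ is the norm of either $P$ or $P_n$. By (5), on a set $I$ of measure at most $t$,
$$\|\mathbb I_I\,w^Tx\|_*\le B\sqrt t+4\rho\sqrt q. \tag{7}$$
Let $\psi\in\mathcal A_q$ be a nonlinear atom, and put $w'=(h-h')/\theta$. Wherever $S_h\ne S_{h'}$ we have $|h^Tx|\le|(h-h')^Tx|$. Therefore
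$$|\psi|\le2\theta^{-1/2}\,\mathbb I\{S_h\ne S_{h'}\}\,(|w^Tx|+|w'^Tx|). \tag{8}$$
Together, (6)–(8) give $\|\psi\|_*\le CB$.

Write $\psi=(S_h-S_{h'})v^Tx$, and round its parameters to obtain $\psi_0=(S_{h_0}-S_{h_0'})v_0^Tx\in\mathcal A^0_q$. The vector $v-v_0$ is $4q$-sparse, with norm at most $C\gamma^{-5/2}e^{-4\ell}\le C\rho$. By (6), rounding changes one of the two signs only on a set of measure at most $Cq\rho^2$. On that set, bound $\psi$ and $\psi_0$ separately by (7) and (8). Off that set, $|\psi-\psi_0|\le2|(v-v_0)^Tx|$. We obtain
$$\|\psi-\psi_0\|_*\le CB\rho\sqrt{q/\gamma}\le C\mu\sqrt q.$$
Let $\bar\psi_0$ be $\psi_0$ clipped to $[-U,U]$, where $U=4B/\sqrt\gamma$. By (5) and (8), $\|\psi_0-\bar\psi_0\|_*\le16\rho\sqrt{q/\gamma}\le\mu\sqrt q$. For linear atoms the same three bounds follow directly from (5). This proves (a).

### A.3 Comparing the two norms

By homogeneity, it suffices to prove $\|r\|_{L^2}\le C\|r\|_n+C\mu$ when $\|r\|_{\mathcal A}<1$. By Section A.2, such an $r$ is within $C\mu$, in both norms, of a function
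$$\bar r=\sum_{q\in\mathcal Q}\bar r_q/\sqrt q,$$
where $\bar r_q$ is a convex combination of clipped members of $\mathcal A_q^0$. In particular $|\bar r|\le5U$.

Fix an integer $0\le i\le2\ell$, and put $t=2^{-i}U$ and $D=10\ell^24^i$. Form a random function $\tilde r$ as follows. Drop the terms with $q>D$, which changes $\bar r$ by at most $5U/\sqrt D\le t$. Replace each remaining $\bar r_q$ by the average of $\lceil D/q\rceil$ independent draws from its convex combination. By Hoeffding's inequality, for every $x$,
$$\Pr\big(|\tilde r(x)-\bar r(x)|>2t\big)\le2\exp\Big(-\frac{t^2D}{2|\mathcal Q|U^2}\Big)\le\rho^2. \tag{9}$$

The function $\tilde r$ belongs to a set of at most $e^{4\ell D\kappa}$ functions, which depends on neither $r$ nor $X$. For a fixed event $E$, Chernoff's bound gives $\Pr(P_n(E)<P(E)/2)\le e^{-nP(E)/8}$. Apply it to those events $\{|\tilde r|>3t\}$ that have Gaussian measure at least $40\ell D\rho^2$. Except with probability $\sum_ie^{-\ell D\kappa}\le e^{-\kappa}$, every possible $\tilde r$ at every scale then satisfies
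$$P(|\tilde r|>3t)\le2P_n(|\tilde r|>3t)+40\ell D\rho^2.$$
Averaging over $\tilde r$ and using (9) yields
$$P(|\bar r|>5t)\le2P_n(|\bar r|>t)+C\ell D\rho^2 .$$
Multiply by $t^2$ and sum over $i$. The smallest $t$ is at most $\rho U$, so
$$\|\bar r\|_{L^2}^2\le C\|\bar r\|_n^2+C\ell^4U^2\rho^2\le C\|\bar r\|_n^2+C\mu^2.$$
This proves (b). ∎

## B Proof of Lemma 2

Put $r=G-f^\star$ and $\Lambda=\Lambda_G-\Lambda_{f^\star}$. Call the vectors $\pm u_i$ *planted directions*, and write $a_u=a_i$ for $u=\pm u_i$. Let $V$ consist of the planted directions together with the gates of $G$ and their negatives. Then $|V|\le2T+2s\le e^{2\ell}$.

A node is *active* if a point of $V$ lies in it. For the analysis only, give each active node missed in step 1 a gate by the same rule, starting from a planted direction. The coefficients of $G$ vanish at these nodes, so $\hat z$ remains a nearest array of cost at most $M$. Let $z^\star$ be the coefficient array of $f^\star$ for the same gates. Then $z-z^\star$ is the coefficient array of $r$.

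### B.1 Geometry of the tree

Suppose that $\|u-u'\|>\theta_j/2$. For $u$ and $u'$ to lie in a common node of level $j$, we need $|10\,\xi_{jl}^T(u-u')/\theta_j|\le2$ for every $l$. This has probability at most $\Pr(|Z|\le2/5)^L\le e^{-5\ell}$. Let $\mathcal D$ be the event that, for every $j$, points of $V$ sharing a node of level $j$ are within $\theta_j/2$ of each other. Then $\Pr(\mathcal D^c)\le Je^{-\ell}\le0.01$. On $\mathcal D$, whenever $u\in V$ lies in a node $c$ of level $j$,
$$\|u-h_c\|\le\theta_j,\qquad\|h_c-h_{c^-}\|\le3\theta_j,\qquad q_c\le\|u\|_0. \tag{10}$$
The last inequality holds because $u$ was a candidate for $h_c$, and also for $h_{c^-}$ unless $c^-$ is the root.

In each coordinate $(i,l)$, a fixed point meets two translates of $\varphi$ with probability $p$, and one otherwise. On average it therefore lies in $(1+p)^{jL}\le e$ nodes of level $j$. By Markov's inequality, step 1 aborts with probability at most $2e/200<0.03$.

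On $\mathcal D$, the cost of $z^\star$ is at most $s+3\sum_c\sum_u\|u\|_0$, where $u$ ranges over the planted directions lying in $c$. This bound has mean at most $s+6esJ\le18sJ$. It exceeds $M$ with probability less than $0.05$.

### B.2 A Fourier estimate

Let $\sigma>0$, and let $\xi\sim\mathcal N(0,\tau\sigma^2I_d)$ with $\tau$ uniform on $[1,2]$. We claim that
$$\mathbb E\,|\Lambda(e^{\mathrm i\xi^Tu})|^2\le C(1+\sigma)^3\|r\|_{L^2}^2. \tag{11}$$

The normalized Hermite coefficients of $|t|$ satisfy $c_0^2=2/\pi$ and, for even $j\ge2$,
$$c_j^2=\frac2\pi\,\frac{((j-3)!!)^2}{j!}\ge\frac{(j+1)^{-5/2}}{C}.$$
The functional $\Lambda$ annihilates odd functions, and
$$\|r\|_{L^2}^2=\|b-b^\star\|^2+\sum_{j\text{ even}}c_j^2\,\|\Lambda(u^{\otimes j})\|^2. \tag{12}$$
For terms with $w_i$ parallel to $h_i$, this is the Hermite expansion of $|h_i^Tx|$. A term with $w_i\perp h_i$ is the $L^2$ derivative of $u\mapsto|u^Tx|$ along the sphere at $h_i$. Projection onto each Hermite degree commutes with this derivative, so (12) holds in general.

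On the sphere, $e^{-t\|u-u'\|^2/2}=\sum_j\pi_t(j)(u^Tu')^j$, where $\pi_t(j)=e^{-t}t^j/j!$. The left side of (11) therefore equals
$$\sum_j\|\Lambda(u^{\otimes j})\|^2\;\sigma^{-2}\int_{\sigma^2}^{2\sigma^2}\pi_t(j)\,dt .$$
Let $Y$ be Poisson with mean $2\sigma^2$. Then
$$\int_0^{2\sigma^2}\pi_t(j)\,dt=\Pr(Y\ge j+1)\le\frac{\mathbb EY^{5/2}}{(j+1)^{5/2}},$$
and $\mathbb EY^{5/2}=2\sigma^2\,\mathbb E(Y+1)^{3/2}\le C\sigma^2(1+\sigma)^3$. Comparison with (12) proves (11).

### B.3 The coefficients are controlled by the $L^2$ error

We show that
$$\mathbb E\big[\mathbb I_{\mathcal D}\,\|z-z^\star\|^2\big]\le C\ell^8\|r\|_{L^2}^2. \tag{13}$$

Let $\Pi$ be the measure on $\mathbb R$ with density $|\hat\varphi|^2/2\pi$. By Plancherel's theorem, its mass is $\int\varphi^2\le1$, its second moment is $\int\varphi'^2\le C/p$, and its fourth moment is $\int\varphi''^2\le C/p^3$.

Fix a level $j$. Averaging over the offsets and summing over the nodes of that level amounts to integrating over all translations in $\mathbb R^{jL}$. For smooth $F$, Plancherel's theorem in the translation variable gives
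$$\mathbb E_o\sum_c|\Lambda(\phi_cF)|^2=\int\Big|\Lambda\Big(F(u)\exp\Big(10\,\mathrm i\sum_{i\le j,\,l}\omega_{il}\,\xi_{il}^Tu/\theta_i\Big)\Big)\Big|^2\,\Pi^{\otimes jL}(d\omega).$$
Given $\tau$, draw one more independent vector $\xi_0\sim\mathcal N(0,\tau I_d)$, and take $F=e^{\mathrm i\omega_0\xi_0^Tu}$. For fixed $\omega$, the estimate (11) applies with $\sigma^2=\omega_0^2+100\sum\omega_{il}^2/\theta_i^2$. Moreover,
$$\int\Big(\sum\omega_{il}^2\Big)^2\,\Pi^{\otimes jL}(d\omega)\le CJLp^{-3}+C(JL)^2p^{-2}\le Cp^{-4}.$$
By Hölder's inequality and $\theta_i\ge\theta_j$, we conclude that
$$\mathbb E\sum_c|\Lambda(\phi_ce^{\mathrm i\omega_0\xi_0^Tu})|^2\le C\big(|\omega_0|^3+(p\theta_j)^{-3}\big)\|r\|_{L^2}^2. \tag{14}$$
With $\omega_0=0$, this bounds the contribution of the scalar coefficients at level $j$ to (13) by $Cp^{-3}\|r\|_{L^2}^2$.

The vector coefficients involve the gates $h_c$, which depend on the tree. We remove this dependence by turning it into a phase. Condition on a tree in $\mathcal D$, fix an active node $c$ of level $j$, and put $\beta=\beta_c-\beta_c^\star$ and $\varrho=4\theta_j\sqrt\ell$. Let $E_c$ be the event that $|\xi_0^T(u-h_c)|<\varrho$ for all $u\in V$ lying in $c$. By (10), it fails with probability at most $2|V|e^{-4\ell}\le2e^{-2\ell}$. Cauchy–Schwarz and the Gaussian fourth moment then give
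$$\|\beta\|^2\le2\,\mathbb E_{\xi_0}\big[(\xi_0^T\beta)^2\,\mathbb I_{E_c}\big].$$

Fix a smooth, compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$. Write $\chi(t)=\int\tilde\chi(\omega)e^{\mathrm i\omega t}d\omega$, where $\tilde\chi$ decays rapidly. On $E_c$, the functions $\phi_c\,\xi_0^T(u-h_c)$ and $\phi_c\,\varrho\,\chi(\xi_0^T(u-h_c)/\varrho)$ have the same values and gradients on $V$. Hence
$$\xi_0^T\beta=\varrho\int\tilde\chi(\omega)\,e^{-\mathrm i\omega\xi_0^Th_c/\varrho}\,\Lambda\big(\phi_ce^{\mathrm i\omega\xi_0^Tu/\varrho}\big)\,d\omega,$$
and so
$$(\xi_0^T\beta)^2\,\mathbb I_{E_c}\le C\varrho^2\int|\tilde\chi(\omega)|\,\big|\Lambda\big(\phi_ce^{\mathrm i\omega\xi_0^Tu/\varrho}\big)\big|^2d\omega .$$
The right side no longer involves $h_c$. Sum over $c$, take expectations, and use (14) with $\omega_0=\omega/\varrho$. This gives
$$\mathbb E\Big[\mathbb I_{\mathcal D}\sum_c\theta_j\|\beta_c-\beta_c^\star\|^2\Big]\le C\ell p^{-3}\|r\|_{L^2}^2.$$
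There are $J\le2\ell$ levels, $p^{-1}\le10\ell^2$, and $\|b-b^\star\|\le\|r\|_{L^2}$. This proves (13).

Combine Markov's inequality for (13) with Section B.1. With probability at least $4/5$, the event $\mathcal D$ holds, step 1 does not abort, $z^\star$ has cost at most $M$, and
$$\|\hat z-z^\star\|\le2\|z-z^\star\|\le C\ell^4\|r\|_{L^2}. \tag{15}$$
We call this the *good event*, and assume it for the rest of the proof.

### B.4 From coefficients to atomic norm

For the planted network,
$$\alpha_c^\star=\tfrac12\sum_ua_u\phi_c(u),\qquad w_c^\star:=\alpha^\star_ch_c+\beta_c^\star=\tfrac12\sum_ua_u\phi_c(u)\,u,$$
where the sums run over the planted directions. The vector $w^\star$ of a parent is the sum of those of its children, and at the root it is zero. Thus $\sum_c(S_{h_c}-S_{h_{c^-}})w_c^\star$ telescopes to $\sum_{\text{leaves}}S_{h_c}w_c^\star$. Since $|u^Tx|=S_h\,u^Tx+W_h(u)$, we obtain, for every $x$,
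$$f^\star=b^{\star T}x+\sum_c(S_{h_c}-S_{h_{c^-}})\,w_c^{\star T}x+\sum_{\text{leaves}}\ \tfrac12\sum_ua_u\phi_c(u)W_{h_c}(u). \tag{16}$$
We compare (2) and (16) term by term.

Let $h,h'$ be $q$-sparse unit vectors with $q\le2k$, and let $\theta\ge\max\{\gamma,\|h-h'\|\}$. Round $q$ up to an element of $\mathcal Q$, and cut $\beta$ into $\lceil\|\beta\|_0/q\rceil$ pieces that are $q$-sparse. Cauchy–Schwarz gives
$$\|(S_h-S_{h'})(\alpha h+\beta)^Tx\|_{\mathcal A}\le\sqrt{2(q+\|\beta\|_0)}\,\big(\theta^{3/2}|\alpha|+\theta^{1/2}\|\beta\|\big). \tag{17}$$
Put $n_c=q_c+\|\hat\beta_c\|_0+\|\beta_c^\star\|_0$. By (10), we may apply (17) at level $j$ with $\theta=20\theta_j$. The terms of node $c$ in the middle sums of (2) and (16) therefore differ in atomic norm by at most
$$C\sqrt{n_c}\,\|\hat z_c-z_c^\star\|. \tag{18}$$

Now fix a leaf $c$, and write $h=h_c$ and $W=W_h$. Let $v,v'$ be within $2\theta_J$ of $h$. Suppose that $\|h\|_0$ and $|\operatorname{supp}v\cup\operatorname{supp}v'|$ are both at most $q\le2k$. Every point $v_t=v'+t(v-v')$ with $t\in[0,1]$ is, after normalization, within $\gamma$ of $h$. Also, for every $x$,
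$$W(v)-W(v')=\int_0^1(S_{v_t}-S_h)(v-v')^Tx\,dt.$$
Hence (17) gives
$$\|W(v)\|_{\mathcal A}\le C\sqrt q\,\gamma^{3/2},\qquad\|W(v)-W(v')\|_{\mathcal A}\le C\sqrt{q\gamma}\,\|v-v'\|. \tag{19}$$

*Case 1: exactly one planted direction $u$ lies in $c$.* Then $\alpha_c^\star\ne0$ and $u=h+\beta_c^\star/\alpha_c^\star$, so the uses of (19) below are valid with $q=\min\{n_c,2k\}$. The difference of the leaf terms is
$$(\hat\alpha_c-\alpha_c^\star)W(u)+\hat\alpha_c\big(W(\hat v_c)-W(u)\big).$$
The first summand obeys (18). For the second, we may assume that $\hat\alpha_c\ne0$. Put $v=H_k(\hat w_c/\hat\alpha_c)$. Since $u$ is $k$-sparse,
$$|\hat\alpha_c|\,\|v-u\|\le2\|\hat\beta_c-\hat\alpha_c(u-h)\|\le2\|\hat\beta_c-\beta_c^\star\|+2\theta_J|\hat\alpha_c-\alpha_c^\star| .$$
If $\|v-h\|\le2\theta_J$, then $\hat v_c=v$, and we use the second bound in (19). Otherwise $W(\hat v_c)=0$ and $\|v-u\|>\theta_J$, and we use the first. In both cases $\|W(\hat v_c)-W(u)\|_{\mathcal A}\le C\sqrt{n_c\gamma}\,\|v-u\|$. So the second summand also obeys (18).

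*Case 2: no planted direction, or at least two, lie in $c$.* On $\mathcal D$, any that do belong to crowded neurons. Apply the first bound in (19) to each term separately, and use $|\hat\alpha_c|\le|\hat\alpha_c-\alpha_c^\star|+|\alpha_c^\star|$. The leaf terms differ by at most (18) plus $C\sqrt k\,\gamma^{3/2}\sum_u|a_u|\phi_c(u)$. Over all such leaves, these additional terms sum to at most $C\sqrt k\,\gamma^{3/2}\,\Xi$.

Finally, $\|(\hat b-b^\star)^Tx\|_{\mathcal A}\le\|\hat b-b^\star\|_1\le\sqrt{2M}\,\|\hat b-b^\star\|$. Both arrays have cost at most $M$, so $\sum n_c\le2M$ over the nodes where they differ. By Cauchy–Schwarz,
$$\|\mathcal H(G)-f^\star\|_{\mathcal A}\le C\sqrt M\,\|\hat z-z^\star\|+C\sqrt k\,\gamma^{3/2}\,\Xi.$$
The lemma now follows from (15). ∎

## C Proof of Theorem 1

Assume the event of Lemma 1, which does not depend on $f^\star$ or $\nu$.

### C.1 The fitting step

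We claim that if $\bar y=r(X)+\nu$, then
$$\|\operatorname{Fit}(\bar y)-r\|_{L^2}\le C\|\nu\|_n+C\ell\mu\|r\|_{\mathcal A}. \tag{20}$$
Write $N_*=\|r\|_{\mathcal A}$. Lemma 1(a) gives $\|\bar y\|_n\le\|\nu\|_n+C\sqrt\ell N_*$.

Consider a run with radius $N>N_*$. Each $g_q$ stays in the convex set $Nq^{-1/2}\operatorname{conv}\mathcal A_q^0$, whose empirical diameter is at most $CN\sqrt{\ell/q}$. Let $F=\|\bar y-g\|_n^2$, and let $F_*$ be its minimum over the sum of these sets. Rounding a representation of $r$ shows that $\sqrt{F_*}\le\|\nu\|_n+C\mu N$.

By convexity, the inner product selected in each step is at least $(F-F_*)/(2|\mathcal Q|)$. The next value $F'$ therefore satisfies
$$F'\le F-\eta q\,\frac{F-F_*}{|\mathcal Q|}+C\eta^2q\ell N^2 .$$
With $\Delta=C|\mathcal Q|\eta\ell N^2\le C\mu^2N^2$, this reads
$$F'-F_*-\Delta\le(1-\eta q/|\mathcal Q|)(F-F_*-\Delta).$$
At termination the numbers $\eta q/|\mathcal Q|$ sum to at least $\ell^2/2$. Hence $F\le F_*+\Delta+e^{-\ell^2/2}\|\bar y\|_n^2$, and so $\|\bar y-g\|_n\le C\|\nu\|_n+C\mu N$.

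If $\mu N_*\ge\|\bar y\|_n$, the run with $N=0$ has residual at most $\mu N_*$. Otherwise one of the tested radii satisfies
$$N_*<N\le\max\{2N_*,\,4^{-\ell}\|\bar y\|_n\}\le CN_*+\|\nu\|_n.$$
In either case, the run selected by $\operatorname{Fit}$ has
$$\|\bar y-g\|_n+\ell\mu N\le C\|\nu\|_n+C\ell\mu N_* .$$
It also has $\|g\|_{\mathcal A}\le|\mathcal Q|N\le2\ell N$. Applying Lemma 1(b) to $r-g$ proves (20).

### C.2 Convergence

The network (2) has size at most $8M$, and the fit adds at most $6(s\ell^{17}+2k)$. Every iterate therefore has size at most $T$. Apply Lemma 2, and then (20) with $r=f^\star-\bar G$. Conditionally on $G^t$, each candidate in (3) satisfies, with probability at least $4/5$,
$$\|G'-f^\star\|_{L^2}\le C\ell^{-1/2}\|G^t-f^\star\|_{L^2}+C\|\nu\|_n+C\ell^{-5}\gamma^{3/2}\sqrt{k/s}\;\Xi .$$
Call the right side $\Delta_t$. By Hoeffding's inequality, more than half of the candidates satisfy this bound, except with probability $e^{-R/6}\le\delta/(2K)$. The ball that defines the median then has radius at most $2\Delta_t$ and contains one of these candidates. So the median is within $3\Delta_t$ of $f^\star$. For $C_0$ large enough,
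$$\|G^{t+1}-f^\star\|_{L^2}\le\tfrac12\|G^t-f^\star\|_{L^2}+C\|\nu\|_n+\tfrac12\gamma^{3/2}\sqrt{k/s}\;\Xi .$$
Iterating proves (i), with failure probability at most $\delta/2$.

### C.3 Grouping the leaves into neurons

Run steps 1–3 of Section 3.3 on $G^K$. Consider the leaves with $\hat z_c\ne0$, and repeat the following.

1. For each remaining leaf $c$, let $A_c$ be the sum of $\hat\alpha_{c'}$ over the remaining leaves with $\|h_{c'}-h_c\|\le2\theta_J$. Stop if no $|A_c|$ exceeds $\epsilon/4$.
2. Choose $c$ to maximize $|A_c|$. Output the sign of $A_c$ and the vector $2\sum\hat w_{c'}$, summed over the remaining leaves with $\|h_{c'}-h_c\|\le4\theta_J$.
3. Delete the leaves whose gates are within $4\theta_J$ of $h_c$ or of $-h_c$.

At the end, keep the $s$ entries of largest magnitude among all output vectors, and put $\tilde b=H_s(\hat b)$.

On the good event, (15), part (i) and the hypothesis of (ii) give
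$$\Delta_0:=\|\hat b-b^\star\|+\sum_{\text{leaves}}\big(|\hat\alpha_c-\alpha_c^\star|+\|\hat\beta_c-\beta_c^\star\|\big)\le C\sqrt M\,\gamma^{-3/2}\|\hat z-z^\star\|\le\epsilon/12.$$
For the analysis, include the active leaves with $\hat z_c=0$ in all sums and deletions. This does not change the output.

By Assumption 2, planted directions are at least $10\theta_J$ apart, so each leaf contains at most one. The leaves containing $u$ have gates within $\theta_J$ of $u$. Their coefficients $\alpha_c^\star$ sum to $a_u/2$, and their vectors $w_c^\star$ sum to $a_uu/2$. We show by induction that each round deletes all leaves of one new pair $\pm u$, and no leaf of any other planted direction.

Suppose that some direction $u$ remains. Since $\Delta_0<|a_u|/2$, one of its leaves has $\hat z_c\neq0$, and that leaf has $|A_c|\ge|a_u|/2-\Delta_0>\epsilon/4$. The procedure therefore continues. The chosen leaf $c$ has $|A_c|>\Delta_0$, so its sum includes a leaf of some remaining direction $u'$. Hence $\|h_c-u'\|\le3\theta_J$. The ball of radius $4\theta_J$ around $h_c$ contains the gates of all leaves of $u'$. It contains no gate of a leaf of another direction, since that direction would be within $8\theta_J$ of $u'$. The same holds for $-h_c$ and $-u'$, which completes the induction step. The sign of $A_c$ is that of $a_{u'}$, because $|A_c|>\Delta_0$. When no direction remains, all $|A_c|\le\Delta_0$, and the procedure stops.

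Different rounds use disjoint sets of leaves. The total Euclidean error in the linear term and the output vectors is thus at most $2\Delta_0$. The final thresholding at most doubles it, giving $\epsilon/3$.

Repeat this procedure with $R$ independent trees, and take the median in the distance of (ii). This distance is minimized over sign-preserving matchings of neurons, and is infinite if there is none. As in Section C.2, the median has error at most $\epsilon$, except with probability $\delta/2$. This proves (ii).

### C.4 Memory and time

Only the coordinates of the $\xi_{il}$ that occur in $G$ need to be drawn. The abort rule bounds the storage for nodes, gates and coefficients by $T\ell^{O(1)}$.

The projection in step 3 is a knapsack problem with integer budget $M$. One keeps some number of the largest entries of $b$. At each node, one either keeps nothing, or keeps $\alpha_c$ and some number of the largest entries of $\beta_c$. Dynamic programming finds the optimal value in $O(M)$ space, and rerunning it once per node recovers the choices in polynomial time.

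The $L^2$ inner product of two gated terms is an elementary integral in the plane of their gates, so medians can be computed exactly. The fitting step generates grid atoms one at a time and recomputes residuals row by row. Each of its $s\ell^{O(1)}$ scans visits $(2ds/\gamma)^{O(k)}$ atoms, at cost $O(nT)$ each. Storing and comparing $R$ candidates gives the stated bounds. ∎

## D Proof of Theorem 2

Let $q=\lfloor(s-1)/(2k)\rfloor\ge1$, so that $q(k-1)\ge s/10$. Choose $q$ disjoint blocks of $k-1$ coordinates, none containing the first coordinate. For vectors $v_1,\dots,v_q$ supported on these blocks, define
$$f_v(x)=\sum_{i=1}^q\big[(x_1+2\gamma v_i^Tx)_++(x_1-2\gamma v_i^Tx)_+\big]-2q\,(x_1)_+=\sum_{i=1}^q\big(2\gamma|v_i^Tx|-|x_1|\big)_+ .$$
This network has at most $2qk+1\le s$ nonzero hidden weights, and at most $k$ per neuron.

Fix unit vectors $v_i^\star$. The normalized neurons of $f_{v^\star}$ are at mutual distance at least $2\gamma/\sqrt{1+4\gamma^2}\ge\sqrt2\,\gamma$. Their first coordinates are at least $1/\sqrt2$, so each is at distance at least $\sqrt2$ from the negatives of the others. Assumptions 1 and 2 therefore hold for all $v$ near $v^\star$.

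The set $I=\{x:|x_1|\le2\gamma\max_i|v_i^{\star T}x|\}$ satisfies
$$P(I)\le C\gamma\,\mathbb E\max_i|v_i^{\star T}x|\le C\gamma\sqrt{\log s}.$$
If $c_1$ is small enough, Markov's inequality shows that fewer than $s/10$ data points lie in $I$, with probability at least $0.9$.

Almost surely, no data point has $v_i^{\star T}x=0$ or $2\gamma|v_i^{\star T}x|=|x_1|$. For $v$ in a neighborhood of $v^\star$, every label $f_v(x)$ is then an affine function of $v$, and the labels of points outside $I$ are zero. Agreement with $f_{v^\star}$ on the data thus imposes fewer than $q(k-1)$ affine conditions on $q(k-1)$ parameters. Their solutions include a segment through $v^\star$. Distinct points of this segment near $v^\star$ give different kink hyperplanes, and hence different functions. ∎
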